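# DeepMatch Without Duality: An Elementary Proof of the Rate for Adversarially Trained Balancing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Kallus (2018) states that DeepMatch, which trains balancing weights against a logistic discriminator, estimates the average effect on the treated with error $O_p(\mathfrak R_n(\mathcal F)+1/\sqrt n)$. We give a short, self-contained proof whose tools are a second-order Taylor bound and the inequalities of Jensen and Markov. It uses no convex duality, symmetrization, contraction principle, or bounded-differences inequality, and the discriminator class need not be convex. The original argument takes for granted that the true propensity weights are among the candidates produced by the method. We prove the rate under that premise, and also without it whenever the discriminator has an intercept. A counterexample shows that the rate can fail when neither condition holds.

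## 1 Introduction

A weighting estimator of a causal effect is accurate when its weights are not too dispersed and make the controls resemble the treated units. DeepMatch (Kallus, 2018) measures resemblance by the *discriminative distance*, whose square is the best regularized log likelihood of a classifier that tries to tell the two weighted samples apart. The statistical guarantee for the method, Thm. 8 of that paper, bounds the estimation error in terms of the Rademacher complexity of the discriminator class.

The original proof has two substantial parts. The first compares the discriminative distance with an integral probability metric (IPM). It constructs a Slater point, derives a dual representation, and applies strong convexity of the negative binary entropy. The duality step assumes a convex discriminator class, which networks of a fixed architecture generally do not form. The second part bounds the imbalance of the true propensity weights, using symmetrization, the Ledoux–Talagrand comparison lemma, and two applications of McDiarmid's inequality.

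In this paper, we replace each part by a few lines. For the first, the logistic log likelihood lies between a line and a parabola, so the comparison reduces to maximizing a quadratic in one variable. For the second, we hold the covariates fixed and round the signed propensity weights at random to $\pm1$. The rounded weights are exactly Rademacher variables, so Jensen's inequality gives the empirical Rademacher complexity directly.

The printed statement of the theorem needs two corrections. One is a factor $1/n_1^2$ that is missing from the statement but present in its proof. The other is a feasibility condition that the proof uses but that does not follow from the listed hypotheses. We prove the full rate under that condition, and we show that an intercept in the discriminator makes the condition unnecessary. Sec. 4.3 shows that the statement is false if either correction is omitted.

### 1.1 Related Literature

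The estimator and the rate are due to Kallus (2018). Our theorem numbers and comments refer to the February 2018 arXiv version. We keep the outer strategy of that paper, which is to compare the optimized weights with the true propensity weights. This strategy is standard for weights that minimize an IPM (Ben-Michael et al., 2021, Sec. 6.1; Kallus, 2020; Kong et al., 2023). A particularly short account is in Hirshberg et al. (2019, Sec. 1.1). It involves no logistic discriminator, and it leaves the imbalance of the true weights to symmetrization and contraction. Our Thm. 2 removes these tools from that step.

Expanding a classification objective around the zero discriminator is a known way to show that adversarial training matches moments. The closest use is by Gao et al. (2019), for robust estimation with the Jensen–Shannon objective. Liu et al. (2017) and Zhang et al. (2018) give related moment-matching results. The rounding step rests on the classical fact that a centered variable in $[-1,1]$ is dominated in convex order by a random sign, which underlies the bounds of Hoeffding (1963). We claim neither device as new. Our contribution is the proof assembled from them, together with the treatment of the first optimization stage and the counterexamples.

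## 2 Weights, Imbalance, and Discriminators

Let $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, be independent copies of $(X,T,Y(0),Y(1))$, with $T\in\{0,1\}$ and $0<\mathbb P(T=1)<1$. We observe $X_i$, $T_i$, and $Y_i^{\rm obs}=Y_i(T_i)$. Put $\mathcal T_t=\{i:T_i=t\}$, $n_t=|\mathcal T_t|$, and $s_i=2T_i-1$. Then $n/n_1=O_p(1)$, and we ignore the event $n_0n_1=0$, whose probability tends to zero. Write

$$e(x)=\mathbb P(T=1\mid X=x),\quad f_0(x)=\mathbb E[Y(0)\mid X=x],\quad \sigma_0^2(x)=\operatorname{Var}(Y(0)\mid X=x).$$

The target is $\tau=\mathbb E[Y(1)-Y(0)\mid T=1]$, and we assume unconfoundedness in mean.

**Assumption 1.** $\mathbb E[Y(0)\mid T,X]=f_0(X)$.

A *weight vector* is any $W\in\mathbb R_+^n$ with $W_i=1$ for $i\in\mathcal T_1$. Its effect estimate and its imbalance in a function $f$ are

$$\hat\tau_W=\frac1{n_1}\sum_{i=1}^n s_iW_iY_i^{\rm obs},\qquad B(W;f)=\frac1{n_1}\sum_{i=1}^n s_iW_if(X_i).$$

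Its control mass and its dispersion are

$$m(W)=\frac1{n_1}\sum_{i\in\mathcal T_0}W_i=1-B(W;1),\qquad V(W)=\frac1{n_1}\Big(\sum_{i\in\mathcal T_0}W_i^2\Big)^{1/2}.$$

We call $W$ *normalized* if $m(W)=1$. When $m(W)>0$, dividing the control weights by $m(W)$ gives a normalized vector, denoted $\overline W$.

The discriminators are functions $f(\cdot;\theta_f)$ with a regularizer $R(\theta_f)\ge0$. Let $\mathcal F=\{f(\cdot;\theta_f):R(\theta_f)\le1\}$ and

$$\operatorname{IPM}(W)=\sup_{f\in\mathcal F}|B(W;f)|,\qquad \mathfrak R_n(\mathcal F)=\frac1{2^n}\sum_{\xi\in\{\pm1\}^n}\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi_if(X_i)\Big|.$$

We abbreviate $\delta_n=\mathfrak R_n(\mathcal F)+1/\sqrt n$. This is a positive function of $X_{1:n}$, and $A_n=O_p(\delta_n)$ means that $A_n/\delta_n$ is bounded in probability. All suprema are taken to be measurable.

The following regularity conditions are in force throughout.

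**Assumption 2.**

1. $R$ is homogeneous of degree 2: for every $\theta_f$ and $t\in\mathbb R$, there is $\theta_f'$ with $f(\cdot;\theta_f')=tf(\cdot;\theta_f)$ and $R(\theta_f')=t^2R(\theta_f)$.
2. There is a constant $M$ with $|f|\le M$ for all $f\in\mathcal F$.
3. $\mathbb E[Y(1)^2\mid T=1]<\infty$.

These spell out conditions used in the original proof. The first is the sense of homogeneity that identifies the parametrized objective with the discriminative distance of Kallus (2018, eq. (3.1)). It concerns scaling the output function, rather than the raw parameters. The second supplies the bounded differences in that proof. The third supplies its last step, the $1/\sqrt n$ rate for the sample average effect.

By homogeneity, $f(\cdot;\theta_f)/r\in\mathcal F$ for every $r>\sqrt{R(\theta_f)}$. Hence every discriminator is bounded, and

$$|B(W;f(\cdot;\theta_f))|\le\sqrt{R(\theta_f)}\,\operatorname{IPM}(W).\tag{2.1}$$

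## 3 Two Bounds on Covariate Balance

### 3.1 Bounding the Discriminative Distance

Let $\ell(z)=\log\big(2/(1+\exp(-z))\big)$. The squared discriminative distance between the treated sample and the weighted control sample is

$$I^2(W)=\sup_{\theta_f}\Big\{\frac1{n_1}\sum_{i=1}^nW_i\,\ell\big(s_if(X_i;\theta_f)\big)-\frac\psi2R(\theta_f)\Big\}.\tag{3.1}$$

Our first bound is deterministic, and it holds whether or not the weights are normalized.

**Theorem 1.** *For every $\psi>0$ and every weight vector $W$,*

$$\frac{\operatorname{IPM}^2(W)}{8\psi+2M^2(1+m(W))}\le I^2(W)\le\frac{\operatorname{IPM}^2(W)}{8\psi}.$$

The constants are at least as good as those in Kallus (2018, Thm. 4), and $\mathcal F$ need not be convex.

### 3.2 Bounding the Imbalance of the True Weights

Our second bound concerns the true propensity weights,

$$W_i^\circ=T_i+(1-T_i)\frac{e(X_i)}{1-e(X_i)}.$$

**Theorem 2.** *Suppose $e(X)\le1-\eta$ almost surely for some $\eta>0$. Then*

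$$\operatorname{IPM}(W^\circ)=O_p(\delta_n),\qquad V(W^\circ)+|m(W^\circ)-1|=O_p(1/\sqrt n).$$

## 4 The Rate for DeepMatch

### 4.1 Defining the Estimator

DeepMatch trades off balance and dispersion through the objective

$$J(W)=I^2(W)+\lambda V^2(W).$$

A network $g(\cdot;\theta_g)$ produces unnormalized weights $U_i(\theta_g)=T_i+(1-T_i)\exp(g(X_i;\theta_g))$. The first stage charges a price $\phi$ for control mass and collects the minimizers at all prices:

$$\Theta_g=\bigcup_{\phi>0}\operatorname*{argmin}_{\theta_g}\big\{J(U(\theta_g))+\phi\,m(U(\theta_g))\big\}.\tag{4.1}$$

The expression in braces is $\sup_{\theta_f}L_\phi(\theta_g,\theta_f)$ in the notation of Kallus (2018, eq. (4.3)). The second stage normalizes these solutions and selects the best one:

$$W^*\in\operatorname*{argmin}_{W\in\mathcal C}J(W),\qquad \mathcal C=\big\{\overline{U(\theta_g)}:\theta_g\in\Theta_g\big\}.\tag{4.2}$$

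As in the original theorem, optimization is exact. That is, the minima in eqs. (4.1) and (4.2) are attained, and minimizers are chosen as measurable functions of $(X_{1:n},T_{1:n})$.

### 4.2 The Main Theorem

**Theorem 3.** *Let Asns. 1 and 2 hold, and let $\psi,\lambda>0$. Suppose that $\sigma_0^2(X)\le\bar\sigma^2$ and $e(X)\le1-\eta$ almost surely, for constants $\bar\sigma^2<\infty$ and $\eta>0$. Suppose also that $f_0=f(\cdot;\theta_f^\circ)$ and $e=\operatorname{logit}^{-1}(g(\cdot;\theta_g^\circ))$ for some $\theta_f^\circ,\theta_g^\circ$. If either*

*(a) $\overline{W^\circ}\in\mathcal C$ with probability tending to one, or*

*(b) the constant function $1$ is one of the discriminators $f(\cdot;\theta_f)$,*

*then*

$$\hat\tau_{W^*}-\tau=O_p\big(\mathfrak R_n(\mathcal F)+1/\sqrt n\big).$$

Case (a) is the case addressed by the original proof, which begins by declaring $\overline{W^\circ}$ feasible. Here our argument uses nothing else about $\mathcal C$ except that its members are normalized. It therefore also covers minimizing $J$ over all normalized network weights, or over all normalized weights.

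Correct specification of $g$ does not imply (a), because $\theta_g^\circ$ need not solve the first stage at any price. Case (b) closes this gap for every discriminator network with a bias term in its output layer. Its proof uses only the price $\phi=\delta_n^2$. This price is low enough to preserve balance and high enough to keep the control mass bounded.

### 4.3 Two Counterexamples

In both examples, $X$ is uniform on $\{0,1\}$ and $Y(0)=Y(1)=X$, so $\tau=0$. In both, $\mathfrak R_n(\mathcal F)\le\sqrt{2/n}$ by the Cauchy–Schwarz inequality. The first example shows that Thm. 3 fails if we assume neither (a) nor (b).

**Example 1.** Take $e\equiv1/2$, $f(x;\beta)=\beta x$, $R(\beta)=\beta^2$, and $g(x;\theta)=\theta(1-x)$ with $\theta\in[-1,1]$. Both models are correctly specified. The parameter $\theta$ changes only the weights of controls with $X_i=0$, and these contribute $\ell(0)=0$ to eq. (3.1). Once such a control is present, the first-stage objective is therefore strictly increasing in $\theta$ for every $\phi>0$. So $\Theta_g=\{-1\}$, and

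$$\hat\tau_{W^*}\to_p\frac12-\frac1{1+\exp(-1)}\ne0.$$

The printed statement of Kallus (2018, Thm. 8) has the second-stage penalty $\lambda\sum_{i\in\mathcal T_0}W_i^2$. Its proof, and the definition of the method in that paper's eq. (4.1), divide this by $n_1^2$, as we do. The second example shows that the division is needed even with an intercept.

**Example 2.** Take $e(0)=1/2$, $e(1)=2/3$, $f(x;\alpha,\beta)=\alpha+\beta x$, $R=\alpha^2+\beta^2$, and $g(x;\theta)=\theta x$ with $\theta\in\{0,\log2\}$. Once some control has $X_i=1$, the choice $\theta=0$ has strictly smaller mass and wins the first stage for large $\phi$. Hence $\mathcal C$ contains the uniform control weights, for which $\sum_{i\in\mathcal T_0}W_i^2=n_1^2/n_0$. For the only other possible candidate, this sum is larger by a factor tending to $55/49$, a gap of order $n$. Since $0\le I^2\le2\log2$ on normalized weights, the undivided penalty selects the uniform weights with probability tending to one. The estimate then converges to $4/7-2/5\ne0$.

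## 5 Conclusions

The DeepMatch rate follows from two elementary facts: the logistic log likelihood has bounded curvature, and the signed propensity weights are scaled conditional expectations of Rademacher variables. Using these facts directly removes the duality and empirical process theory from the proof, along with the need for convexity. Because the bounds also hold for unnormalized weights, one further comparison handles the first stage of the method when the discriminator has an intercept.

## 6 Proofs

*Proof of Thm. 1.* We have $\ell(0)=0$, $\ell'(0)=1/2$, and $-1/4\le\ell''\le0$. Therefore

$$z/2-z^2/8\le\ell(z)\le z/2\qquad\text{for all }z\in\mathbb R.$$

By the upper bound and eq. (2.1), the objective in eq. (3.1) is at most

$$\frac r2\operatorname{IPM}(W)-\frac\psi2r^2\le\frac{\operatorname{IPM}^2(W)}{8\psi},\qquad\text{where }r=\sqrt{R(\theta_f)}.$$

For the other direction, let $f\in\mathcal F$ and $t\in\mathbb R$. The discriminator $tf$ has regularizer at most $t^2$, and $\frac1{n_1}\sum_{i=1}^nW_i=1+m(W)$. The lower bound on $\ell$ thus gives

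$$I^2(W)\ge\frac t2B(W;f)-\frac{t^2}8K,\qquad\text{where }K=4\psi+M^2(1+m(W)).$$

At $t=2B(W;f)/K$, the right side equals $B^2(W;f)/(2K)$. Now take the supremum over $f\in\mathcal F$. □

*Proof of Thm. 2.* Put

$$Z_i=s_iW_i^\circ=\frac{T_i-e(X_i)}{1-e(X_i)}.$$

Given $X_{1:n}$, the $Z_i$ are independent and centered, with $|Z_i|\le1/\eta$. Hence $V(W^\circ)\le\sqrt n/(\eta n_1)$ and $\mathbb E(\sum_iZ_i)^2\le n/\eta^2$. Since $1-m(W^\circ)=\sum_iZ_i/n_1$, the second claim follows from Markov's inequality.

Given $(X_{1:n},T_{1:n})$, draw independent signs $\xi_i\in\{\pm1\}$ with means $\eta Z_i$. Given $X_{1:n}$ alone, these signs are independent and centered, so $\xi$ is uniform on $\{\pm1\}^n$. By Jensen's inequality,

$$\mathbb E\Big[\sup_{f\in\mathcal F}\Big|\sum_i\eta Z_if(X_i)\Big|\ \Big|\ X_{1:n}\Big]\le\mathbb E\Big[\sup_{f\in\mathcal F}\Big|\sum_i\xi_if(X_i)\Big|\ \Big|\ X_{1:n}\Big]=n\,\mathfrak R_n(\mathcal F).$$

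The supremum on the left is $\eta n_1\operatorname{IPM}(W^\circ)$. Divided by $n\delta_n$, it has expectation at most one, so Markov's inequality gives the first claim. □

*Proof of Thm. 3.* By Thm. 1 and $\psi,\lambda>0$, any random weight vectors with $m(W)=O_p(1)$ satisfy

$$J(W)=O_p(\delta_n^2)\iff\operatorname{IPM}(W)+V(W)=O_p(\delta_n).\tag{6.1}$$

*Step 1: a good candidate.* We find $U$ such that $\overline U\in\mathcal C$ with probability tending to one and

$$\operatorname{IPM}(U)+V(U)+|m(U)-1|=O_p(\delta_n).\tag{6.2}$$

In case (a), take $U=W^\circ$ and apply Thm. 2.

In case (b), let $U$ solve the first stage at $\phi=\delta_n^2$. This data-dependent choice is allowed because eq. (4.1) includes every positive price. Since $W^\circ=U(\theta_g^\circ)$, Thm. 2 and eq. (6.1) give

$$J(U)+\delta_n^2\,m(U)\le J(W^\circ)+\delta_n^2\,m(W^\circ)=O_p(\delta_n^2).$$

Both terms on the left are nonnegative, so $m(U)=O_p(1)$ and $J(U)=O_p(\delta_n^2)$. Eq. (6.1) now bounds the first two terms of eq. (6.2). The third term equals $|B(U;1)|$, which is at most a constant times $\operatorname{IPM}(U)$ by (b) and eq. (2.1).

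*Step 2: comparison.* Normalization moves the weights by $\frac1{n_1}\sum_i|\overline U_i-U_i|=|m(U)-1|$. By the triangle inequality and $\|\cdot\|_2\le\|\cdot\|_1$,

$$\operatorname{IPM}(\overline U)+V(\overline U)\le\operatorname{IPM}(U)+V(U)+(M+1)|m(U)-1|=O_p(\delta_n).$$

We have $J(W^*)\le J(\overline U)$ whenever $\overline U\in\mathcal C$, and both vectors have mass one. Applying eq. (6.1) first to $\overline U$ and then to $W^*$ yields

$$\operatorname{IPM}(W^*)+V(W^*)=O_p(\delta_n).\tag{6.3}$$

*Step 3: the estimation error.* With $\epsilon_i=Y_i(0)-f_0(X_i)$,

$$\hat\tau_{W^*}-\tau=B(W^*;f_0)+\frac1{n_1}\sum_{i=1}^nT_i\big(Y_i(1)-f_0(X_i)-\tau\big)-\frac1{n_1}\sum_{i\in\mathcal T_0}W_i^*\epsilon_i.$$

The first term is $O_p(\delta_n)$ by eqs. (2.1) and (6.3).

The summands of the second term are independent and identically distributed. They are centered by Asn. 1 and square integrable by Asn. 2, so this term is $O_p(1/\sqrt n)$.

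For the third term, condition on $(X_{1:n},T_{1:n})$, which fixes $W^*$. The $\epsilon_i$ are then independent, and centered by Asn. 1. For controls their second moments are at most $\bar\sigma^2/\eta$, because

$$(1-e(X))\,\mathbb E[\epsilon^2\mid X,T=0]\le\sigma_0^2(X).$$

So the third term divided by $V(W^*)>0$ has second moment at most $\bar\sigma^2/\eta$. By Markov's inequality and eq. (6.3), the third term is also $O_p(\delta_n)$. □

## References

Ben-Michael, E., Feller, A., Hirshberg, D. A., & Zubizarreta, J. R. (2021). The balancing act in causal inference. arXiv:2110.14831.

Gao, C., Liu, J., Yao, Y., & Zhu, W. (2019). Robust estimation and generative adversarial nets. *International Conference on Learning Representations*. Full version: arXiv:1810.02030.

Hirshberg, D. A., Maleki, A., & Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296, January 2019 version.

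Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Kallus, N. (2018). DeepMatch: Balancing deep covariate representations for causal inference using adversarial training. arXiv:1802.05664. Conference version: *Proceedings of Machine Learning Research*, 119, 5067–5077, 2020.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21, 1–54. Preprint, 2016.

Kong, I., Park, Y., Jung, J., Lee, K., & Kim, Y. (2023). Covariate balancing using the integral probability metric for causal inference. arXiv:2305.13715.

Liu, S., Bousquet, O., & Chaudhuri, K. (2017). Approximation and convergence properties of generative adversarial learning. *Advances in Neural Information Processing Systems*, 30.

Zhang, P., Liu, Q., Zhou, D., Xu, T., & He, X. (2018). On the discrimination-generalization tradeoff in GANs. *International Conference on Learning Representations*. arXiv:1711.02771.
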